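# The Cost of Estimating the Marginal Likelihood for Models with Correlated Random Effects via Mixture Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling squared (IS²) estimates the marginal likelihood of a hierarchical model with a proposal that is a mixture of normal or Student $t$ densities. We determine how much can be gained by fitting this mixture better. There are $S$ subjects, each with $d$ correlated normal random effects, where $d/S\to0$ and $d^3/S\to\infty$. We assume that the data determine the random effects well. If the mixture has $\exp\{o(d^{5/2}/S^{1/2})\}$ components and at most $\exp\{(1-\varepsilon)c\,d^3/S\}$ draws are used, then the estimate divided by the true value tends to zero, however the mixture is chosen. Here $c=1/12$ when the mixture is placed on the Cholesky factor of the covariance matrix or on the precision matrix, and $c=1/3$ when it is placed on the covariance matrix. In a conjugate model, a single normal density attains these constants. In that model, for the covariance and precision coordinates, $d^{5/2}/S^{1/2}$ is the exact order of the log number of components at which mixtures begin to reduce the exponent.

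## 1 Introduction

Do cautious participants also accumulate evidence slowly? Does an instruction change one cognitive parameter, or several? Such questions are usually posed as a choice between hierarchical models in which each participant has a vector of correlated random effects. A richer hypothesis has a longer vector and a larger covariance matrix. Comparing hypotheses by their marginal likelihoods requires integrating over that matrix.

Tran et al. (2019), building on Tran et al. (2013), do this by importance sampling squared (IS²). They fit a mixture of normal or Student $t$ densities to Markov chain Monte Carlo (MCMC) output, draw the group-level parameters from it, and weight each draw using an unbiased likelihood estimate. The estimator is unbiased and simulation consistent even when the MCMC output is poor. Their analysis of computing time takes the proposal as given. It leaves open how far the cost can be reduced by longer chains, better fitting or more components.

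This article answers that question when the number $d$ of random effects per subject satisfies $S^{1/3}\ll d\ll S$, where $S$ is the number of subjects. There are three main results.

a) Under the prior used by Tran et al. (2019), and provided that the data determine the random effects well, every mixture with $\exp\{o(d^{5/2}/S^{1/2})\}$ components needs $\exp\{(c-o(1))d^3/S\}$ draws. We give $c$ for three standard ways of representing the covariance matrix. The components may have arbitrary locations and scale matrices.

b) In a conjugate model, one normal density attains the constant $c$. In this range, adding components does not change the leading term of the exponent.

c) In that model, for two of the three representations, the range cannot be enlarged. With more components, by any unbounded factor in the logarithm, $\exp\{o(d^3/S)\}$ draws suffice.

Section 2 sets out the model and reviews earlier work. Section 3 states the lower bound. Section 4 shows that it is sharp in the conjugate model and bounds from below the error made with too few draws. Section 5 concludes. Section A1 of the Appendix states the technical results, including an inequality for mixtures that holds in any dimension, and Section A2 contains the proofs.

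## 2 Mixture Proposals for Hierarchical Models

Subject $j=1,\dots,S$ has random effects $\alpha_j\in\mathbb R^d$ and data $y_j$ with an arbitrary density $p(y_j|\alpha_j)$. Subjects are independent given the group-level parameters, and

$$
\alpha_j|\mu,\Sigma\sim\mathcal N(\mu,\Sigma),\quad \mu\sim\mathcal N(0,I),\quad \Sigma|\xi\sim IW(d+1,4\,\mathrm{diag}\,\xi),\quad \xi_k\overset{iid}{\sim}\mathrm{Gamma}(\tfrac12,1). \tag{1}
$$

Here $IW(n,\Psi)$ is the inverse Wishart distribution with $n$ degrees of freedom and scale matrix $\Psi$. This is the prior of Huang and Wand (2013), with the settings that Tran et al. (2019) use for the Linear Ballistic Accumulator.

Let $\theta$ be the vector of group-level parameters and $\pi$ its posterior density. To fit a mixture one must choose coordinates for $\Sigma$. We treat the three choices in Table 1, where $L$ is the lower triangular Cholesky factor of $\Sigma$. The other parameters may have any coordinates.

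**Table 1.** Coordinates for $\Sigma$.

| Name | Entries included in $\theta$ | $\kappa$ |
|---|---|---|
| Cholesky | $L_{ij}$ for $i>j$, and $\log L_{ii}$ | 1 |
| Covariance | $\Sigma_{ij}$ for $i\ge j$ | 2 |
| Precision | $(\Sigma^{-1})_{ij}$ for $i\ge j$ | 1 |

All limits are along a fixed sequence of data sets with

$$
d/S\to0,\qquad d^3/S\to\infty. \tag{2}
$$

Two scales govern the results:

$$
H=\frac{\kappa^2d^3}{12\,S},\qquad R_*=\frac{d^{5/2}}{S^{1/2}}.
$$

Under (2), $H\to\infty$ and $R_*/H\to\infty$.

Let $\mathcal G_K$ be the set of mixtures of at most $K$ densities, each multivariate normal or multivariate $t$ with at least one degree of freedom. The IS² estimator of the marginal likelihood $p(y)$ is

$$
\widehat p(y)=\frac1M\sum_{i=1}^M\widetilde w_i,\qquad \widetilde w_i=\frac{\widehat p(y|\theta_i)\,p(\theta_i)}{g_i(\theta_i)},\qquad \theta_i\sim g_i\in\mathcal G_K. \tag{3}
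$$

We allow $g_i$ to depend on everything generated before $\theta_i$, including any amount of MCMC output. Given the past and $\theta_i$, the likelihood estimate $\widehat p(y|\theta_i)$ is nonnegative and unbiased.

For a given proposal, the sample size needed by importance sampling is well understood. Chatterjee and Diaconis (2018) show that it is about $\exp\{\mathrm{KL}(\pi\|g)\}$ when the log weight concentrates. Block and Shetty (2026) characterize it through the tail of the weight. Our problem is to control the weight over all of $\mathcal G_K$ at once.

The closest results compare the Wishart distribution with one particular normal distribution. Bubeck et al. (2016) and Jiang and Li (2015) show that, with $n$ degrees of freedom, the approximation breaks down at $d^3\asymp n$. The triangle statistic that we use is due to Bubeck et al. Rácz and Richey (2019) treat the critical window, and $d^3/(12n)$ appears in their expansion of the likelihood ratio. Chételat and Wells (2019) give non-normal approximations beyond that window.

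For mixtures, Jaakkola and Jordan (1998) observe that $K$ components improve a variational bound by at most $\log K$. An estimate of that kind says nothing once $\log K\ge H$, whereas our bound holds whenever $\log K=o(R_*)$. Ma et al. (2024) give sharp approximation rates for one-dimensional normal location mixtures.

## 3 The Number of Draws Needed by IS²

Cognitive experiments typically collect many trials from each subject. We assume that these determine the random effects well.

**Assumption 1.** There are vectors $\widehat\alpha_1,\dots,\widehat\alpha_S$, depending only on the data, whose mean has squared norm $O(d)$ and whose sample covariance matrix has eigenvalues bounded away from $0$ and $\infty$. Under the posterior,

$$
\sum_{j=1}^S|\alpha_j-\widehat\alpha_j|^2=o_P\big(\min\{S,R_*\}\big).
$$

For example, suppose that the trials are $\mathcal N(\alpha_j,I)$ and the subject means satisfy the conditions on $\widehat\alpha_j$. Then the assumption holds if the number of trials grows fast enough.

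**Theorem 1.** *Consider model (1) under (2) and Assumption 1, in any of the coordinates of Table 1. Let $\log K=o(R_*)$ and fix $\varepsilon\in(0,1)$.*

*(i) $\displaystyle\sup_{g\in\mathcal G_K}\pi\big\{\theta:\ \pi(\theta)/g(\theta)\le e^{(1-\varepsilon)H}\big\}\to0$.*

*(ii) If $M\le e^{(1-\varepsilon)H}$, then every estimator of the form (3) satisfies $\widehat p(y)/p(y)\to0$ in probability.*

The conclusion holds for any number of particles, and even when the likelihood is known exactly. Part (i) also shows that $v=\mathbb V_g(\pi/g)$, which multiplies the computing time in Tran et al. (2019), is at least $e^{(1-o(1))H}$.

The usual standard error does not account for the underestimate in (ii). Because the weights are nonnegative, $M^{-2}\sum_i(\widetilde w_i-\widehat p(y))^2\le\widehat p(y)^2$. An interval of any fixed number of standard errors around $\widehat p(y)$ therefore has coverage tending to zero.

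The idea of the proof is as follows. Standardize the off-diagonal coordinates of $\Sigma$ and sum their products over all triangles of indices. Under the posterior, this sum lies about $\sqrt{2H}$ standard deviations from its mean under the standard normal distribution. A smoothed version of the sum is uncorrelated with every quadratic function and has a Hessian of order $1/d$. A normal component must therefore move a squared distance of order $d\sqrt H\asymp R_*$ to close a fixed fraction of the gap. Components that far away cover too little of the posterior to be useful.

## 4 Applying the Bound to a Conjugate Model

Let $\theta$ represent $\Sigma$ alone, and let

$$
y_j|\alpha_j,\Sigma\sim\mathcal N(\alpha_j,\Sigma),\qquad \alpha_j|\Sigma\sim\mathcal N(0,\Sigma),\qquad \Sigma\sim IW\big(d+1,(d+1)I\big).
$$

Take data with $\sum_jy_jy_j^\top=2S\,I$. The posterior is then $IW(n,nI)$, where $n=S+d+1$. We call this the conjugate model. In the covariance and precision coordinates, any other data set reduces to this one by a linear change of variables.

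For the upper bounds, the draws in (3) are independent, come from one proposal $g$, and satisfy

$$
\mathbb E\big[\widehat p(y|\theta)^2\big]\le C_0\,p(y|\theta)^2\quad\text{for all }\theta, \tag{4}
$$

with $C_0$ fixed. The tuning rule of Tran et al. (2019) gives $C_0=e$ under their assumption of normal log-likelihood errors. We say that *$M$ draws suffice* if $\mathbb E|\widehat p(y)/p(y)-1|\to0$ under (4).

### 4.1 One normal density attains the bound

**Theorem 2.** *Consider the conjugate model under (2), in any of the coordinates of Table 1. Both conclusions of Theorem 1 hold when $\log K=o(R_*)$. Let $g_0$ be the normal density with independent coordinates that have the posterior means and variances. For every fixed $\varepsilon>0$, $M\ge e^{(1+\varepsilon)H}$ draws from $g_0$ suffice.*

Thus the least value of $\max\{K,M\}$ that gives a consistent estimate is $e^{(1+o(1))H}$, and it is attained with $K=1$.

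### 4.2 The error made with too few draws

**Theorem 3.** *Consider the conjugate model under (2), in any of the coordinates of Table 1, and suppose also that $d^3=o(S^2)$. Let $\log K=o(R_*)$ and $\limsup(\log M)/H\le b<1$. For every $\varepsilon>0$ and every estimator of the form (3), with probability tending to one,*

$$
\log\widehat p(y)\le\log p(y)-\big\{(1-\sqrt b)^2-\varepsilon\big\}H.
$$

In particular, with $e^{o(H)}$ draws the log marginal likelihood is underestimated by at least $(1-o(1))H$.

### 4.3 The number of components at which mixtures begin to help

**Theorem 4.** *Consider the conjugate model under (2), in the covariance or precision coordinates.*

*(i) If $(\log K)/R_*\to\infty$, there is a mixture of $K$ normal densities from which $e^{o(H)}$ draws suffice.*

*(ii) There is an absolute constant $C$ such that, if $\log K\ge CR_*\log^2d$, some mixture of $K$ normal densities has total variation distance $o(1)$ from $\pi$. Any $M\to\infty$ draws from it suffice.*

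Theorems 2 and 4(i) locate the transition with no logarithmic gap. The best exponent is $(1+o(1))H$ when $\log K\ll R_*$, and $o(H)$ when $\log K\gg R_*$.

The construction uses an unbiased estimate of an approximation to the ratio of $\pi$ to a normal density. This estimate reads the matrix only through its products with a limited number of vectors. Given those products, the rest of the matrix is normal.

## 5 General Discussion and Future Work

Within the scope of Theorem 1, no improvement of the MCMC or of the fitting method removes the exponential cost. This includes pooling parallel chains, as Tran et al. (2019) suggest, as long as the pooled proposal is in $\mathcal G_K$.

A change of coordinates can remove it. In the conjugate model, write $\Sigma^{-1}=T^\top T$ with $T$ lower triangular, and use $T_{ij}$ for $i>j$ together with $\log T_{ii}$. By the classical Bartlett decomposition these are independent, and one normal density has Kullback–Leibler divergence $O(d/S)$ from the posterior (Lemma A5). Any $M\to\infty$ draws then suffice. It therefore matters greatly whether one factors the covariance matrix or its inverse.

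The results are asymptotic. The response time applications of Tran et al. (2019) have at most 19 subjects and 11 random effects, and our theorems do not decide the accuracy of the values reported there. We have proved sharpness only in the conjugate model, and Theorem 4 does not cover the Cholesky coordinates. It also remains to find the best exponent when $(\log K)/R_*$ tends to a positive constant.

# Appendix

## A1 Some Technical Results

Throughout,

$$
n=S+d+1,\qquad \eta=\sqrt{d/n},\qquad \lambda=d\eta.
$$

Thus $\eta\to0$, $\lambda\to\infty$, $H\sim\kappa^2\lambda^2/12$ and $R_*\sim d\lambda$. The letter $C$ denotes constants. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Symmetric matrices carry the Euclidean norm $|x|^2=\mathrm{tr}(x^2)/2$, and $\gamma$ is the standard normal law on the Euclidean space at hand. For a square matrix $Y$, $\mathrm{off}(Y)$ is the symmetric matrix with zero diagonal that agrees with $Y$ below the diagonal.

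We use the following standard facts.

* **Gaussian inequalities** (Ledoux, 2001; Talagrand, 1996). We have $\mathbb V_\gamma f\le\mathbb E_\gamma|\nabla f|^2$ (Poincaré) and $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. A $b$-Lipschitz function exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2b^2}$. This also holds on Wiener space with the Cameron–Martin norm. Under a $\frac12$-strongly log-concave law on a convex set, a $b$-Lipschitz $f$ satisfies $\log\mathbb Ee^{t(f-\mathbb Ef)}\le t^2b^2$.
* **Norms** (Davidson and Szarek, 2001). For $n\ge d$, the singular values of an $n\times d$ standard normal matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. On symmetric matrices, $\gamma(\|x\|\le3\sqrt d)\to1$.
* **Bartlett decomposition** (Gupta and Nagar, 2000). Let $T$ be lower triangular with independent entries, $T_{ij}\sim\mathcal N(0,1/n)$ for $i>j$ and $nT_{ii}^2\sim\chi^2_{n-d+i}$. If $AA^\top=\Psi/n$, then $A(T^\top T)^{-1}A^\top\sim IW(n,\Psi)$.
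* **Spectral functions.** For $\psi\in C^2(\mathbb R)$, the divided-difference formula for matrix functions (Bhatia, 1997) shows that $f(x)=\mathrm{tr}\,\psi(x/\sqrt d)$ satisfies

$$
|\nabla f|\le\sqrt2\,\|\psi'\|_\infty,\qquad \|\nabla^2f\|\le2\|\psi''\|_\infty/d. \tag{A1}
$$

The first lemma is the truncation argument of Chatterjee and Diaconis (2018), with estimated weights.

**Lemma A1.** *Let $c>0$.*

*(i) Every estimator of the form (3) satisfies*
$$
\mathbb P\{\widehat p(y)\ge c\,p(y)\}\le\sup_{g\in\mathcal G_K}\inf_{\mathcal A}\big\{\pi(\mathcal A^c)/c+Mg(\mathcal A)\big\}.
$$

*(ii) For independent draws from $g$, under (4), $\mathbb E|\widehat p(y)/p(y)-1|\le2\pi(\pi/g>c)+\sqrt{C_0c/M}$.*

The next lemma is a second-order concentration inequality of the type studied by Adamczak and Wolff (2015). We need the version whose leading term is the exact variance.

**Lemma A2.** *If $f\in C^2$, $\|\nabla^2f\|\le b$ and $\mathbb V_\gamma f=\sigma^2$, then for $t,R>0$,*

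$$
\gamma(f-\mathbb E_\gamma f>t)\le\exp\Big\{-\frac{t^2}{2(\sigma+b\sqrt{2R})^2}\Big\}+e^{-R}.
$$

The main tool transfers this tail bound to every mixture, outside a set that is far from most of the mass of $\gamma$.

**Proposition A1.** *Let $F\in C^2(\mathbb R^q)$ satisfy $\|\nabla^2F\|\le\beta$ and $\mathbb V_\gamma F=\sigma^2$. Suppose that $F$, $\nabla F$ and $\nabla^2F$ all have mean zero under $\gamma$. For every $g\in\mathcal G_K$ on $\mathbb R^q$ and every $R\ge1$, there is a set $B$ whose open $\sqrt R$-neighbourhood $B^+$ satisfies*

$$
\gamma(B^+)\le20KqR\,e^{-R},
$$

*and such that, for all $t>0$,*

$$
g\big(\{F>t+100\beta R\}\setminus B\big)\le2\exp\Big\{-\frac{t^2}{2(\sigma+50\beta\sqrt R)^2}\Big\}+5e^{-R}.
$$

In model (1), the conditional posterior of $\Sigma$ given $(\alpha,\mu,\xi)$ is $IW(n,\Psi)$, where

$$
\Psi=\sum_j(\alpha_j-\mu)(\alpha_j-\mu)^\top+4\,\mathrm{diag}\,\xi.
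$$

**Lemma A3.** *Under (2) and Assumption 1, there is a nonrandom $\Psi_0$ such that $\Psi_0/n$ has eigenvalues bounded away from $0$ and $\infty$, $\|\Psi-\Psi_0\|=o_P(n)$ and $\|\Psi-\Psi_0\|_F^2=o_P(nR_*)$.*

In the conjugate model this conclusion holds with $\Psi=\Psi_0=nI$.

Fix a smooth, odd, compactly supported function $\varphi$ with $\varphi(t)=t^3$ on $[-6,6]$. On symmetric matrices with zero diagonal, define

$$
F(x)=\mathrm{tr}\,\varphi(x/\sqrt d).
$$

**Lemma A4.** *(i) This $F$ satisfies the hypotheses of Proposition A1 with $\beta=O(1/d)$ and $\sigma^2\to6$. Also $|\nabla F|\le C$.*

*(ii) Assume (2), and either Assumption 1 or the conjugate model. There is an affine map $\theta\mapsto X$ onto the symmetric matrices with zero diagonal, and a coupling of $\theta\sim\pi$ with $G\sim\gamma$, such that*

$$
|X-G|^2=o_P(R_*),\qquad F(X)=F(G)+\kappa\lambda+o_P(\lambda).
$$

**Lemma A5.** *In the conjugate model under (2), $\mathrm{KL}(\pi\|g_0)=(1+o(1))H$ for each choice in Table 1. In the coordinates $T_{ij}$, $\log T_{ii}$, the corresponding divergence is $O(d/n)$.*

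## A2 Proofs

**Proof of Lemma A1.** Given the past, for any set $\mathcal A$,

$$
\mathbb E\min\Big\{\frac{\widetilde w_i}{Mp(y)},c\Big\}\le\frac{\pi(\mathcal A^c)}M+c\,g_i(\mathcal A).
$$

Minimize over $\mathcal A$ and sum over $i$. Since $\min\{\cdot,c\}$ is subadditive, Markov's inequality gives (i).

For (ii), split $\widetilde w_i/p(y)$ according to whether $\pi/g>c$ at $\theta_i$. One part is nonnegative with mean $\pi(\pi/g>c)$. The other has second moment at most $C_0c$. ∎

**Proof of Lemma A2.** Let $W$ be a Brownian motion and put $u_s(x)=\mathbb E\nabla f(x+W_{1-s})$. By Itô's formula,

$$
f(W_1)-\mathbb E_\gamma f=\int_0^1u_s(W_s)\cdot dW_s.
$$

The quadratic variation $Q^2=\int_0^1|u_s(W_s)|^2ds$ has mean $\sigma^2$. Each $u_s$ is $b$-Lipschitz, so $Q$ is $b$-Lipschitz in the supremum norm of the path, and hence in the Cameron–Martin norm. Thus $\mathbb P(Q>\sigma+b\sqrt{2R})\le e^{-R}$. The exponential martingale inequality gives $\mathbb P(f(W_1)-\mathbb E_\gamma f>t,\ Q\le a)\le e^{-t^2/2a^2}$. Take $a=\sigma+b\sqrt{2R}$. ∎

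**Proof of Proposition A1.** First consider one normal law $\nu$. We find $B$ with $\gamma(B^+)\le4e^{-R}$ and

$$
\nu\big(\{F>t+100\beta R\}\setminus B\big)\le\exp\Big\{-\frac{t^2}{2(\sigma+50\beta\sqrt R)^2}\Big\}+e^{-R}. \tag{A2}
$$

The hypotheses are invariant under rotation, so we may take $\nu=\bigotimes_i\mathcal N(m_i,s_i^2)$. Put

$$
\mathcal I=\{i:s_i>2\},\qquad \rho=|\mathcal I|+\sum_{i\notin\mathcal I}\{m_i^2+(s_i-1)^2\}.
$$

*Case $\rho\ge72R$.* Let $\nu'=\nu*\gamma$ and $\gamma'=\gamma*\gamma$. Their densities satisfy

$$
\int\sqrt{\nu'\gamma'}=\prod_i\Big\{1-\Big(\frac{s_i^2-1}{s_i^2+3}\Big)^2\Big\}^{1/4}\exp\Big\{-\frac{m_i^2}{4(s_i^2+3)}\Big\}\le e^{-\rho/36}.
$$

Here we used $(s+1)/(s^2+3)\ge1/3$ for $s\le2$, and $(s^2-1)/(s^2+3)\ge3/7$ for $s>2$. Hence $B_0=\{\nu'>\gamma'\}$ has $\gamma'(B_0)+\nu'(B_0^c)\le e^{-2R}$.

Let $\psi(x)=\gamma(B_0-x)$ and $B=\{\psi>1/2\}$. Then $\nu(B^c)\le2\nu'(B_0^c)\le e^{-R}$, which gives (A2). By Cauchy–Schwarz, $\psi(x')^2\le\psi(x)e^{|x-x'|^2}$. So $\psi\ge e^{-R}/4$ on $B^+$, and $\gamma(B^+)\le4e^R\gamma'(B_0)\le4e^{-R}$.

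*Case $\rho<72R$.* Take $B=\{|x_{\mathcal I}|>11\sqrt R\}$. Since $\sqrt{72}+\sqrt2<10$, Gaussian concentration gives $\gamma(B^+)\le e^{-R}$.

Condition $\nu$ on a value of $x_{\mathcal I}$ of norm at most $11\sqrt R$. The conditional law is that of $Y=m'+\Lambda G$, where $G\sim\gamma$ and $\Lambda$ is diagonal, with entries $0$ on $\mathcal I$ and $s_i$ elsewhere. Therefore

$$
\|\Lambda\|\le2,\qquad \|\Lambda-I\|_F^2\le72R,\qquad \mathbb E|Y-G|^2\le121R+\rho\le196R.
$$

Gaussian integration by parts gives

$$
\mathbb E\langle\nabla F(G),Y-G\rangle=\langle\mathbb E\nabla F,m'\rangle+\mathrm{tr}\{(\Lambda-I)\mathbb E\nabla^2F\}=0.
$$

By Taylor's theorem, $\mathbb EF(Y)\le98\beta R$.

The gradient of $F(Y)-F(G)$ with respect to $G$ is

$$
\Lambda\{\nabla F(Y)-\nabla F(G)\}+(\Lambda-I)\nabla F(G).
$$

The first term has $L^2$ norm at most $28\beta\sqrt R$. The Poincaré inequality gives $\mathbb E(\partial_iF)^2\le\beta^2$, so the second has norm at most $\beta\sqrt{72R}$. By the Poincaré inequality again, $F(Y)$ has standard deviation at most $\sigma+37\beta\sqrt R$. Its Hessian with respect to $G$ has norm at most $4\beta$. Apply Lemma A2 and integrate over $x_{\mathcal I}$ to obtain (A2).

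*Mixtures.* A $t$ law with $\ell\ge1$ degrees of freedom is a mixture of laws $\mathcal N(m,sV)$ with $1/s\sim\chi^2_\ell/\ell$. Markov's inequality gives $\mathbb P(s<e^{-R})\le e^{-R}$. The Chernoff bound gives $\mathbb P(s>e^{2R})\le e^{1/2-R}$. Round each remaining $s$ up to an integer power of $e^{1/q}$. There are at most $5qR$ resulting values, and each normal density is at most $e^{1/2}$ times its rounded version.

Thus $g$ is at most twice a mixture of $5KqR$ normal laws, plus a measure of mass at most $3e^{-R}$. Take $B$ to be the union of the sets for these normal laws. ∎

**Proof of Lemma A3.** Let $\Psi_\alpha$ and $\Psi_0$ be the centred scatter matrices of the $\alpha_j$ and the $\widehat\alpha_j$, and let $\bar\alpha$ be the mean of the $\alpha_j$. Then

$$
\Psi=\Psi_\alpha+S(\mu-\bar\alpha)(\mu-\bar\alpha)^\top+4\,\mathrm{diag}\,\xi. \tag{A3}
$$

With $r^2=\sum_j|\alpha_j-\widehat\alpha_j|^2$, we have $\|\Psi_\alpha-\Psi_0\|_F\le C\sqrt S\,r+r^2$. By Assumption 1, this term meets both required bounds. Also $|\bar\alpha|^2=O_P(d)$.

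Given $\Sigma$, each $\xi_k$ is gamma with shape $(d+2)/2$ and rate $1+2(\Sigma^{-1})_{kk}\ge1$. Hence $\max_k\xi_k=O_P(d)$.

Given $(\alpha,\Sigma)$, we have $\mu\sim\mathcal N(\bar\alpha-\Sigma_\mu\bar\alpha,\Sigma_\mu)$, where $\Sigma_\mu=(S\Sigma^{-1}+I)^{-1}$. Since $\|\Sigma_\mu\|\le\min\{1,\|\Sigma\|/S\}$, it follows that $S|\mu-\bar\alpha|^2\le O_P(d)\|\Sigma\|$.

The inverse Wishart conditional and the singular value bound now give

$$
\|\Sigma\|\le O_P(1)\|\Psi\|/n\le O_P(1)+O_P(d/n)\|\Sigma\|,
$$

so $\|\Sigma\|=O_P(1)$. The last two terms of (A3) therefore have operator norm $O_P(d)=o_P(n)$. Their squared Frobenius norm is $O_P(d^3)=o_P(nR_*)$. ∎

**Proof of Lemma A4.** (i) The derivative bounds follow from (A1). Both $F$ and $\nabla^2F$ are odd, so they have mean zero. Changing the sign of row and column $i$ preserves $F$ and $\gamma$, and reverses the sign of $\partial F/\partial x_{ij}$. So $\mathbb E\nabla F=0$.

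By Jensen's inequality, each triangular half of $G$ has expected norm at most $2\sqrt d$. Hence $\|G\|\le5\sqrt d$ outside an event of probability exponentially small in $d$. In a neighbourhood of any such $G$,

$$
F(x)=6d^{-3/2}\sum_{i>j>k}x_{ij}x_{jk}x_{ik}. \tag{A4}
$$

Both sides have fourth moments polynomial in $d$. Therefore $\sigma^2=36d^{-3}\binom d3+o(1)\to6$.

(ii) Let $A$ and $A_0$ be the Cholesky factors of $\Psi/n$ and $\Psi_0/n$. Take the Bartlett factor $T$ independent of $\Psi$, so that $L=AT^{-1}$. In the order of Table 1, define $X$ to be $\sqrt n$ times

$$
\mathrm{off}\{A_0^{-1}(L-\mathrm{diag}\,L+\mathrm{diag}\,A_0)\},\qquad \mathrm{off}(A_0^{-1}\Sigma A_0^{-\top}),\qquad \mathrm{off}(A_0^\top\Sigma^{-1}A_0).
$$

Each is a surjective affine function of $\theta$.

*Expansion in $T$.* Write $T=D-N$, with $D$ diagonal and $N$ strictly lower triangular. Then

$$
\|N\|=O_P(\eta),\qquad \|D-I\|=O_P\Big(\frac dn+\sqrt{\frac{\log d}n}\Big)=o_P(\eta),\qquad n\,\mathbb E\|D-I\|_F^2=O(d+\lambda^2).
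$$

Let $\Phi$ be $T^{-1}$, $(T^\top T)^{-1}$ or $T^\top T$ in the three cases. Up to a diagonal matrix and an error of operator norm $o_P(\eta^2)$, these equal

$$
N+N^2,\qquad N+N^\top+N^2+(N^2)^\top+NN^\top,\qquad -N-N^\top+N^\top N.
$$

Put $G=\sqrt n\,\mathrm{off}(N)$ in the first two cases and $G=-\sqrt n\,\mathrm{off}(N)$ in the third. Then $\sqrt n\,\mathrm{off}(\Phi)$ equals $G+U$ up to an error of norm $o_P(\sqrt{nd}\,\eta^2)=o_P(\lambda)$, where

$$
U_{ij}=n^{-1/2}\sum_{l\in\mathcal I_{ij}}G_{il}G_{lj}\qquad(i>j).
$$

The index set $\mathcal I_{ij}$ is $\{l:j<l<i\}$, $\{l:l<i,\ l\ne j\}$ or $\{l:l>i\}$, respectively. In each case $\sum_{i>j}|\mathcal I_{ij}|=\kappa\binom d3$, so $|U|=O_P(\lambda)$.

*The random scale matrix.* The matrix $\Gamma=A_0^{-1}A$ is the Cholesky factor of $I+E$, where $E=A_0^{-1}(\Psi-\Psi_0)A_0^{-\top}/n$. Differentiating $\Gamma_t\Gamma_t^\top=I+tE$ gives $\|\dot\Gamma_t\|_F\le\|\Gamma_t\|\|\Gamma_t^{-1}\|^2\|E\|_F$. By Lemma A3, $\Gamma$ and $\Gamma^{-1}$ have norm $O_P(1)$, and $n\|\Gamma-I\|_F^2=o_P(R_*)$.

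In the Cholesky case,

$$
A_0^{-1}L=\Phi+(\Gamma-I)+(\Gamma-I)(\Phi-I).
$$

In the covariance case,

$$
A_0^{-1}\Sigma A_0^{-\top}=\Phi+(\Gamma\Gamma^\top-I)+\{\Gamma(\Phi-I)\Gamma^\top-(\Phi-I)\}.
$$

The precision case is the same with $\Gamma^{-\top}$ in place of $\Gamma$.

After multiplication by $\sqrt n$, each middle term is independent of $G$ and has squared Frobenius norm $o_P(R_*)$. Since $\|\Phi-I\|=O_P(\eta)$, each last term then has Frobenius norm $o_P(\eta\sqrt{R_*})=o_P(\lambda)$.

The Cholesky case has the additional term $\sqrt n\,A_0^{-1}(\mathrm{diag}\,A_0-\mathrm{diag}\,L)$. Since $L_{ii}=(A_0)_{ii}\Gamma_{ii}/D_{ii}$, this term is independent of $G$. Its squared Frobenius norm is $o_P(R_*)+O_P(d+\lambda^2)=o_P(R_*)$.

In all cases, therefore,

$$
X=G+U+V+W,
$$

where $V$ is independent of $G$, $|V|^2=o_P(R_*)$ and $|W|=o_P(\lambda)$. This gives $|X-G|^2=o_P(R_*)$.

*The shift in $F$.* Expand $F$ about $G$. The Taylor remainder is $O(|X-G|^2/d)=o_P(\lambda)$, and $\langle\nabla F(G),W\rangle=o_P(\lambda)$. Given $V$, the term $\langle\nabla F(G),V\rangle$ has mean zero and standard deviation at most $\beta|V|=o_P(1)$. By (A4), with probability tending to one,

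$$
\langle\nabla F(G),U\rangle=\frac6{d^{3/2}\sqrt n}\sum_{i>j}\ \sum_{k\ne i,j}\ \sum_{l\in\mathcal I_{ij}}G_{ik}G_{kj}G_{il}G_{lj}.
$$

The terms with $k=l$ have total mean $\kappa\binom d3$. Each shares a variable with $O(d)$ others, so their sum has variance $O(d^4)$. The terms with $k\ne l$ are products over four-cycles. Distinct cycles give centred, uncorrelated products, and each cycle occurs a bounded number of times. Their sum also has variance $O(d^4)$. Hence $\langle\nabla F(G),U\rangle=\kappa\lambda+o_P(\lambda)$. ∎

**Proof of Theorem 1.** By Lemma A4 we can choose $R=o(R_*)$, not depending on $g$, such that

$$
R/(\log K+\log d+\lambda^2)\to\infty,\qquad \mathbb P(|X-G|^2<R)\to1.
$$

Then $\beta R=o(\lambda)$ and $\beta\sqrt R=o(1)$.

The image of $g\in\mathcal G_K$ under $\theta\mapsto X$ is a mixture of the same type. Let $B$ be its set from Proposition A1, so that $\gamma(B^+)\le e^{-R/2}$ eventually. For fixed $u\in(0,1)$, put

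$$
\mathcal A_u=\{\theta:\ F(X)>u\kappa\lambda,\ X\notin B\}.
$$

Since $\sigma^2\to6$, Proposition A1 gives, uniformly in $g$,

$$
g(\mathcal A_u)\le\exp\{-(u^2-o(1))H\}. \tag{A5}
$$

On the other hand,

$$
\pi(\mathcal A_u^c)\le\mathbb P\{F(X)\le u\kappa\lambda\}+\mathbb P(|X-G|^2\ge R)+e^{-R/2}. \tag{A6}
$$

The right side does not depend on $g$. It tends to zero by Lemma A4, because $F(G)=O_P(1)$.

Choose $u^2>1-\varepsilon$. The probability in (i) is at most $\pi(\mathcal A_u^c)+e^{(1-\varepsilon)H}g(\mathcal A_u)$, which tends to zero. Part (ii) follows from Lemma A1(i), with $\mathcal A=\mathcal A_u$ and any fixed $c>0$. ∎

**Proof of Lemma A5.** The divergence is the sum of $\frac12\log(2\pi e\,\mathbb V\theta_{ij})$ over the coordinates, minus the entropy of $\theta$. We compute the entropy by changing variables from $T$.

The maps $T\mapsto T^{-1}$, $L\mapsto LL^\top$ and $T\mapsto T^\top T$ have triangular Jacobians. In the order of Table 1, a pair $i>j$ contributes to the absolute Jacobian determinant the factor

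$$
J_{ij}=(T_{ii}T_{jj})^{-1},\qquad (T_{ii}T_{jj}^2)^{-1},\qquad T_{ii}.
$$

The diagonal factors are the absolute derivatives of $-\log T_{ii}$, $T_{ii}^{-2}$ and $T_{ii}^2$. The pair $(i,j)$ thus contributes $\frac12\log(n\mathbb V\theta_{ij})-\mathbb E\log J_{ij}$ to the divergence. Uniformly in $i$,

$$
-\mathbb E\log T_{ii}^2=(d-i)/n+o(d/n).
$$

For the Cholesky coordinates, use $L_{ij}=-T_{ii}^{-1}\sum_{k=j}^{i-1}T_{ik}L_{kj}$. With $c_i=\mathbb ET_{ii}^{-2}=n/(n-d+i-2)$, induction on $i$ gives

$$
n\mathbb VL_{ij}=c_ic_j\prod_{j<k<i}(1+c_k/n).
$$

For the other two cases, the Wishart moment formulae (Gupta and Nagar, 2000) give

$$
n\mathbb V\Sigma_{ij}=\frac{n^3}{(n-d)(n-d-1)(n-d-3)},\qquad n\mathbb V(\Sigma^{-1})_{ij}=1.
$$

Up to a uniform error $o(d/n)$, the contributions of the pair are therefore

$$
\frac{i-j}{2n},\qquad \frac{i+2j}{2n},\qquad \frac{d-i}{2n}.
$$

Summed over $i>j$, these are asymptotic to $d^3/(12n)$, $d^3/(3n)$ and $d^3/(12n)$.

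For the diagonal, let $Y\sim\chi^2_m/m$. By Stirling's formula, $Y$, $1/Y$ and $\log Y$ each have entropy $\frac12\log(4\pi e/m)+O(1/m)$, and $\mathbb V\log Y=2/m+O(m^{-2})$. The variances of $\Sigma_{ii}$ and $(\Sigma^{-1})_{ii}$ are $(2/n)(1+O(d/n))$. Each diagonal coordinate thus contributes $O(d/n)$, and the total is $o(H)$.

In the coordinates $T_{ij}$, $\log T_{ii}$, the off-diagonal contributions are zero and each diagonal contribution is $O(1/n)$. ∎

**Proof of Theorem 2.** The proof of Theorem 1 uses the model only through Lemma A4, so it applies here.

Let $Z=H^{-1}\log(\pi/g_0)(\theta)$ with $\theta\sim\pi$. By the first conclusion of Theorem 1, $(1-Z)_+\to0$ in probability. Since $\mathbb P(HZ<-t)\le e^{-t}$, it also tends to zero in mean. Lemma A5 gives $\mathbb EZ\to1$, so $\mathbb E(Z-1)_+\to0$. Apply Lemma A1(ii) with $c=e^{(1+\varepsilon/2)H}$. ∎

**Proof of Theorem 3.** We sharpen the bound on (A6). Call a probability negligible if it is eventually below $e^{-aH}$ for every fixed $a$.

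The matrix $Y=\sqrt n(T-I)$ is a 1-Lipschitz image of a standard normal vector, because each $\sqrt n\,T_{ii}$ is the norm of such a vector. Since $d^3=o(S^2)$, we can choose $\delta\to0$ with $n\delta^2/(d+\lambda^2)\to\infty$. The medians of $\|Y\|$ and $\|Y\|_F$ are $O(\sqrt d)$ and $O(d)$. For a large constant $C$, the complement of the convex set

$$
\mathcal C=\{\|Y\|\le\delta\sqrt n,\ \|Y\|_F\le Cd\}
$$

therefore has negligible probability.

In this model $X=\sqrt n\,\mathrm{off}(\Phi)$ is a function of $Y$, and $G$ is its linear part. On $\mathcal C$ we have $\|T-I\|\le\delta$, so the derivative of $X-G$ has norm $O(\delta)$, and $|X-G|=O(\delta d)$. By Lemma A4(i), the gradient of $F(X)-F(G)$ on $\mathcal C$ has norm $O(\beta\delta d+\delta)=O(\delta)$.

Thus $|X-G|$ and $F(X)-F(G)$ agree on $\mathcal C$ with globally $O(\delta)$-Lipschitz functions of $Y$. By the proof of Lemma A4, in which now $V=0$, their medians are $O(\lambda)$ and $(\kappa+o(1))\lambda$. A deviation from either median by a fixed positive multiple of $\lambda$ has negligible probability.

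The last two terms of (A6) are therefore negligible. Applying Lemma A2 to $-F$ gives

$$
\pi(\mathcal A_u^c)\le\exp\{-((1-u)^2-o(1))H\}.
$$

Choose $u\in(\sqrt b,1)$ with $(1-u)^2>(1-\sqrt b)^2-\varepsilon$. The result follows from (A5) and Lemma A1(i), with $c=\exp[-\{(1-\sqrt b)^2-\varepsilon\}H]$. ∎

**Proof of Theorem 4.** Work with $x=\sqrt n(\Sigma-I)$ or $x=\sqrt n(\Sigma^{-1}-I)$ in the space of all symmetric matrices. Let $\Omega_a=\{\|x\|\le a\sqrt d\}$. Both $\pi(\Omega_3)$ and $\gamma(\Omega_3)$ tend to one.

On $\Omega_{12}$ we have $d\pi/d\gamma\propto\exp\{\mathrm{tr}\,h(x/\sqrt d)\}$. In the two cases,

$$
h(z)=-\frac{n+d+1}2\log(1+\eta z)+\frac{n\eta z}{2(1+\eta z)}+\frac{dz^2}4,
$$

$$
h(z)=\frac{n-d-1}2\log(1+\eta z)-\frac{n\eta z}2+\frac{dz^2}4.
$$

Expanding and using $n\eta^2=d$ shows that $|h(z)|\le C\lambda$ for complex $|z|\le40$.

Let $J\to\infty$ and $\delta\to0$ be chosen below, and let $k=\lceil\lambda\rceil$. Let $P$ be the Taylor polynomial of degree $J$ of $e^{-2h/k}$, and put $h_J=-(k/2)\log P$. The function $e^{-2h/k}$ is bounded above and away from zero in modulus on $|z|\le40$. Hence $|h_J-h|\le C\lambda2^{-J}$ on $|z|\le20$. By Cauchy's estimates, the same bound holds for the first two derivatives on $[-13,13]$.

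Fix a smooth cutoff $\chi$ that equals one on $[-12,12]$ and vanishes outside $[-13,13]$. Put $f(x)=\mathrm{tr}\,(\chi h_J)(x/\sqrt d)$ and $Z=\int_{\Omega_{12}}e^fd\gamma$. By (A1),

$$
|\nabla f|\le C\lambda,\qquad \|\nabla^2f\|\le C\eta. \tag{A7}
$$

*Step 1: a continuous mixture.* We use the Gaussian representation of a determinant, as in Weingarten and Petcher (1981). Let $z_1,\dots,z_k$ be independent standard normal vectors in $\mathbb R^d$. Let $Q$ project onto the orthogonal complement of the span of $\{x^jz_l:0\le j<J,\ l\le k\}$, and put $m=x-QxQ$. Define

$$
w(x,z)=\exp\Big\{-\frac12\sum_{l=1}^kz_l^\top\big(P(x/\sqrt d)-I\big)z_l\Big\}\,\mathbf 1\{\|m\|\le8\sqrt d\}.
$$

Without the indicator, its mean over $z$ is $\det P(x/\sqrt d)^{-k/2}=e^{f(x)}$ on $\Omega_{12}$. Since $\|m\|\le2\|x\|$, we have $\mathbb E_zw\le e^f$ on $\Omega_{12}$, with equality on $\Omega_4$.

Let $x\sim\gamma$. Reveal the $z_l$, and then the products $x^jz_l$ for $j\le J$, one multiplication at a time. They determine $Q$, $m$ and $w$. Each step observes a linear function of $x$ chosen from earlier observations. By induction, the unobserved orthogonal component remains standard normal (compare Simchowitz et al., 2018). So the conditional law of $x$ is that of $m+QGQ$, with $G\sim\gamma$.

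The measure $(\mathbb E_zw)\,d\gamma$ is therefore an unnormalized mixture of these laws, all with $\|m\|\le8\sqrt d$. Each gives $\Omega_{12}$ probability at least $\gamma(\Omega_4)$. Hence the total mass is at most $Z/\gamma(\Omega_4)$. The normalized mixture $\tau$ satisfies

$$
d\tau/d\gamma\ge(1-o(1))\,e^f/Z\quad\text{on }\Omega_4. \tag{A8}
$$

*Step 2: comparison with $\pi$.* Let $\bar\pi$ be $\pi$ conditioned on the convex set $\Omega_{12}$. By (A1) it is eventually $\frac12$-strongly log-concave. The function $\Delta=\mathrm{tr}\,(h_J-h)(x/\sqrt d)$ is $C\lambda2^{-J}$-Lipschitz on this set. Under $\bar\pi$,

$$
\log\frac{d\bar\pi/d\gamma}{e^f/Z}=\log\mathbb E_{\bar\pi}e^\Delta-\Delta=O_P\big(\lambda2^{-J}+\lambda^24^{-J}\big). \tag{A9}
$$

*Step 3: smoothing.* Write $x_\delta=\sqrt{1-\delta^2}\,x+\delta G'$, with an independent $G'\sim\gamma$. Let $\tau_\delta$ be the law of $x_\delta$ when $x\sim\tau$. This transition is reversible for $\gamma$, so

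$$
\frac{d\tau_\delta}{d\gamma}(x)=\mathbb E_{G'}\frac{d\tau}{d\gamma}(x_\delta). \tag{A10}
$$

Let $X\sim\pi$. Then $X_\delta\in\Omega_4$ with probability tending to one. We claim that

$$
f(X_\delta)-f(X)=O_P\big(\min\{\lambda\delta d,\ \lambda+(\delta+\eta)\lambda^2\}\big). \tag{A11}
$$

The first bound follows from (A7) and $|X_\delta-X|=O_P(\delta d)$.

For the second, note that $\mathrm{KL}(\pi\|\gamma)=\mathrm{KL}(\pi\|g_0)+\mathrm{KL}(g_0\|\gamma)$. The first term is $O(\lambda^2)$ by Lemma A5. So is the second, because the standardized variances are $1+O(d/n)$, the diagonal means are $O(d/\sqrt n)$ and the other means are zero. Talagrand's inequality gives a coupling $X=G+U$ with $G\sim\gamma$ and $|U|=O_P(\lambda)$. By (A7),

$$
f(X_\delta)-f(X)=f(G_\delta)-f(G)+\big\langle\sqrt{1-\delta^2}\,\nabla f(G_\delta)-\nabla f(G),\,U\big\rangle+O_P(\eta\lambda^2).
$$

Both $G$ and $G_\delta$ have law $\gamma$, so $f(G_\delta)-f(G)=O_P(\lambda)$ by the Poincaré inequality. The vector paired with $U$ has norm $O_P(\eta\delta d+\delta^2\lambda)=O_P(\delta\lambda)$. This proves (A11).

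Combining (A8)–(A11), there are numbers $\epsilon_S\ge0$ such that

$$
\pi\big\{d\tau_\delta/d\gamma\ge e^{-\epsilon_S}\,d\pi/d\gamma\big\}\to1. \tag{A12}
$$

Here we used that an event for $(X,G')$ with probability tending to one has conditional probability $1-o_P(1)$ given $X$. For any $J\to\infty$ and $\delta\to0$, we can take $\epsilon_S=o(H)$. For $J=\lceil\log_2d\rceil$ and $\delta=d^{-2}$, we can take $\epsilon_S=o(1)$.

*Step 4: a finite mixture.* Each component $\nu$ of $\tau_\delta$ is a nondegenerate normal law. It is standard on the range of the projection $x\mapsto QxQ$. On the orthogonal complement, which has dimension at most $dkJ$, it is $\mathcal N(\sqrt{1-\delta^2}\,m,\delta^2I)$. The rank of $m$ is at most $2kJ$, so $|m|^2\le64dkJ$. Maximizing the density ratio gives

$$
d\nu/d\gamma\le\delta^{-dkJ}e^{|m|^2/2}\le e^{\rho},\qquad \rho=dkJ\{32+\log(1/\delta)\}.
$$

Draw $K$ components independently and let $g$ be their average, as in the random coding argument of Wyner (1975). For some realization,

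$$
\int\Big(\frac{dg}{d\gamma}-\frac{d\tau_\delta}{d\gamma}\Big)^2d\gamma\le\frac{e^\rho}K.
$$

On $\Omega_3$ we have $|\mathrm{tr}\,h(x/\sqrt d)|\le Cd\lambda$. Since $\pi(\Omega_3)\to1$, it follows that $d\pi/d\gamma\ge e^{-Cd\lambda}$ there. By Markov's inequality,

$$
\pi\Big\{x\in\Omega_3:\ \Big|\frac{dg}{d\gamma}-\frac{d\tau_\delta}{d\gamma}\Big|>\frac{e^{-\epsilon_S}}{d}\cdot\frac{d\pi}{d\gamma}\Big\}\le\frac{d^2\exp(2\epsilon_S+Cd\lambda+\rho)}K.
$$

This tends to zero if $\log K\ge CR_*J\log(1/\delta)$ for a large enough $C$. With (A12), we obtain

$$
\pi\big\{g\ge(1-1/d)\,e^{-\epsilon_S}\pi\big\}\to1. \tag{A13}
$$

For (i), let $J\to\infty$ and $\delta\to0$ slowly enough that the condition on $K$ holds. Apply Lemma A1(ii) with $c=2e^{\epsilon_S}$ and $M=\lceil e^{\epsilon_S+\lambda}\rceil=e^{o(H)}$.

For (ii), take $J=\lceil\log_2d\rceil$ and $\delta=d^{-2}$. Then (A13) gives $\int\min\{g,\pi\}\to1$, and Lemma A1(ii) applies with $c=2$. ∎
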